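\documentclass[11pt,reqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Rk}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\hO}{\hat\Omega}

\title{Admissible Second Order Estimation in the\\ Singular Multivariate Normal Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the covariance matrix, the precision matrix and the discriminant coefficients of a normal distribution whose covariance has rank $r$ smaller than the sample size $n$. Ch\'etelat and Wells improved on the classical estimators in these three problems. We give explicit further improvements that cannot be improved in turn. For the covariance and precision matrices, we construct Bayes and generalized Bayes estimators that dominate their final estimators and are admissible among all functions of the sample covariance matrix $S$, provided $r\ge2$ and $n/r$ exceeds an absolute constant. For the discriminant coefficients we show, for all $n\ge r+5$, that $aS^+\bar X$ is admissible among all estimators if and only if $0\le a\le (n-r-4)/n$. The upper endpoint dominates their first estimator, and the dominance claimed for their second is shown to fail.
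\end{abstract}

\section{Introduction}

When many variables are recorded on each unit, exact linear relations between them are common, and the population covariance matrix is then singular. Sample moments are poor estimators when the rank is large, and a long line of work replaces them with estimators of uniformly smaller risk. Such results usually come as a chain, each estimator dominating the one before. It is natural to ask where the chain ends.

\citet{TK15} developed unbiased risk estimation for the mean of a singular normal distribution. \citet{CW15} carried their approach over to three second order problems, and proposed two successive improvements in each. They did not decide whether the final estimators are admissible. General complete class theorems imply that admissible improvements of an inadmissible estimator exist, but do not identify any. This article identifies one in each problem.

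The first problem is the estimation of the covariance matrix under the invariant squared loss. At full rank, a minimax estimator was found by \citet{Selliah64}, and the estimators used by Ch\'etelat and Wells go back to \citet{Haff80}. \citet{Konno09} treated dimensions larger than the sample size, and \citet{Tsukuma16} treated arbitrary ranks under Stein's loss. Bayes estimators for orthogonally invariant priors perform very well in simulations, from \citet{YB94} to \citet{YXWB26}, but we know of no proof that any of them dominates Haff's estimator under this loss. We prove such a result for an explicit proper prior. The admissibility theorem of \citet{ST11} concerns the population eigenvalues rather than the matrix.

The second problem is the estimation of the precision matrix under the Frobenius loss. Corrections to the inverse sample covariance matrix were introduced by \citet{EM76}, and further dominance results are due to \citet{Dey87} and \citet{TK06}. We give a generalized Bayes estimator that dominates the Efron--Morris type estimator of Ch\'etelat and Wells and is admissible in the Wishart experiment.

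The third problem is the estimation of the discriminant coefficients under squared error. \citet{Haff86}, \citet{DS91} and \citet{TK06} improved on the unbiased estimator. \citet{Rukhin92}, whose paper we were unable to consult, studied generalized Bayes estimators of the discriminant function. We determine exactly which multiples of the plug-in estimator are admissible. To our knowledge, the three theorems are new at full rank as well.

The results are stated in Section \ref{sec:results}. Section \ref{sec:num} evaluates the size of the gains, Section \ref{sec:disc} describes what remains open, and Section \ref{sec:proofs} contains the proofs.

\section{Estimation Results}\label{sec:results}

\subsection{Model}

Let $X_1,\dots,X_n$ be independent $N_p(\mu,\Sigma)$ vectors, with $\mu$ and $\Sigma$ unknown and $\Sigma$ of rank $r<n$. The case $r=p$ is allowed. Write $\bar X$ for the sample mean, $S=\frac1n\sum_i(X_i-\bar X)(X_i-\bar X)^t$, and $A^+$ for the Moore--Penrose inverse of $A$. The losses for estimating $\Sigma$, $\Sigma^+$ and $\eta=\Sigma^+\mu$ are
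\[
\tr[(\hat\Sigma\Sigma^+-I_p)^2],\qquad \|\hat\Sigma^+-\Sigma^+\|_F^2,\qquad \|\hat\eta-\eta\|_2^2 .
\]
Matrix estimators are symmetric, and $\Rk$ denotes the risk.

Let the columns of the $p\times r$ matrix $H$ be an orthonormal basis of the column space of $\Sigma$, and put
\[
\Omega=H^t\Sigma H,\qquad \Theta=\Omega^{-1},\qquad W=nH^tSH\sim W_r(n-1,\Omega).
\]
Almost surely $S$ and $\Sigma$ have the same column space \citep{TK15}. Let $S=O_1LO_1^t$ be the reduced spectral decomposition. An orthogonally equivariant rule $\delta(W)$ then defines the estimator
\begin{equation}\label{eq:lift}
H\delta(W)H^t=O_1\,\delta(nL)\,O_1^t,
\end{equation}
which is computed from $S$ alone. We call an estimator \emph{$S$-admissible} if no function of $S$, equivariant or not, dominates it. We call it \emph{admissible} if no function of the whole sample does.

\subsection{Covariance matrix estimation}\label{sub:cov}

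The benchmarks are
\[
\hat\Sigma_{\rm HF1}=\frac{n}{n+r}S,\qquad
\hat\Sigma_{\rm HF2}=\frac{n}{n+r}\Big[S+\frac{r-1}{n-r+2}\,\frac{SS^+}{\tr S^+}\Big].
\]
By Propositions 1 and 2 of \citet{CW15}, the first is the best multiple of $S$, and the second dominates it when $2\le r\le n-4$.

Fix $0<\epsilon\le1/2$ and give $\Omega$, with eigenvalues $\omega_1,\dots,\omega_r$, the prior
\begin{equation}\label{eq:prior}
\pi(d\Omega)\ \propto\ \frac{(\det\Omega)^{\epsilon/2-1}}{\det(I+\Omega)^{\epsilon}\,\prod_{i<j}(\omega_i+\omega_j)}\,d\Omega .
\end{equation}
The product is the one that appears in the Bures measure \citep{Hall98}. It acts as a smooth version of the product $\prod_{i<j}|\omega_i-\omega_j|$ in the reference prior of \citet{YB94}. The Bayes rule is the symmetric solution $\delta$ of $\E[\Theta\delta\Theta\mid W]=\E[\Theta\mid W]$. Let $\hat\Sigma_{\rm B}$ be the corresponding estimator \eqref{eq:lift}. We measure the improvement that an estimator guarantees by
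\[
\mathcal G(\hat\Sigma)=(n+r)^2\inf_{\operatorname{rk}\Sigma=r}\big\{\Rk(\hat\Sigma_{\rm HF1})-\Rk(\hat\Sigma)\big\}.
\]

\begin{thm}[Admissible improvement for covariance matrices]\label{thm:cov}
There are absolute constants $c_0,c_1$ such that the following hold for all $r\ge2$, $n\ge c_0r$ and $0<\epsilon\le1/2$.
\begin{enumerate}
\item[(i)] The prior \eqref{eq:prior} is proper and $\hat\Sigma_{\rm B}$ is $S$-admissible.
\item[(ii)] For every $\Sigma$ of rank $r$,
\[
\Rk(\hat\Sigma_{\rm B})\le \Rk(\hat\Sigma_{\rm HF2})-\frac{r^3}{100\,(n+r)^2}.
\]
\item[(iii)] With the supremum taken over all functions of $S$,
\[
\frac{r(r^2-1)}3-\epsilon^2r-c_1r^3\sqrt{\frac rn}\ \le\ \mathcal G(\hat\Sigma_{\rm B})\ \le\ \sup_{\hat\Sigma}\mathcal G(\hat\Sigma)\ \le\ \frac{r(r^2-1)}3+c_1\frac{r^4}{n}.
\]
\end{enumerate}
\end{thm}

Nothing is assumed about the spectrum of $\Sigma$, and $r$ may grow in proportion to $n$. By (iii), the guaranteed improvement is the largest possible, up to a factor that tends to one as $r/n$ and $\epsilon/r$ tend to zero. For smaller samples we have a closed form improvement, valid on the whole range considered by Ch\'etelat and Wells.

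\begin{prop}\label{prop:cov}
Let $2\le r\le n-4$ and $u=(r-1)(n-3)/(n+r)^2$. For every $\Sigma$ of rank $r$,
\[
\Rk\Big(\hat\Sigma_{\rm HF2}-\frac{nu}{n+r}\,\frac{S^2}{\tr S}\Big)\le\Rk(\hat\Sigma_{\rm HF2})-u^2 .
\]
\end{prop}

\subsection{Precision matrix estimation}\label{sub:prec}

Here the benchmark is the estimator in Proposition 4 of \citet{CW15},
\[
\hat\Sigma^+_{\rm EM2}=\frac{n-r-4}{n}S^++\frac{2(r-1)}{n}\,\frac{SS^+}{\tr S}.
\]
Put $\alpha=(n-2r-4)/2$ and $s=(r^2+r-2)/8$. Let $C$ be an auxiliary random matrix with $C^{-1}\sim W_r(\alpha,I)$, and define
\begin{equation}\label{eq:precB}
\hat\Sigma^+_{\rm B}=\hat\Sigma^+_{\rm EM2}+\frac{r^2+r-2}{n}\;O_1\,
\frac{\E_C\big[\{\tr(CLCL)\}^{-s-1}\,CLC\big]}{\E_C\big[\{\tr(CLCL)\}^{-s}\big]}\,O_1^t .
\end{equation}
The expectations are over $C$ only, whose distribution is known.

\begin{thm}[Admissible improvement for precision matrices]\label{thm:prec}
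Let $r\ge2$ and $n\ge19r+144$. Then $\hat\Sigma^+_{\rm B}$ is generalized Bayes and $S$-admissible, and $\Rk(\hat\Sigma^+_{\rm B})<\Rk(\hat\Sigma^+_{\rm EM2})$ for every $\Sigma$ of rank $r$.
\end{thm}

Replacing $C$ by the identity gives a correction in the direction $S/\tr S^2$ used by \citet{Dey87}; see also \citet{TK06}. This simpler estimator improves on the benchmark on its whole range.

\begin{prop}\label{prop:prec}
Let $2\le r\le n-5$. Then
\[
\Rk\Big(\hat\Sigma^+_{\rm EM2}+\frac{r^2+r-2}{n}\,\frac{S}{\tr S^2}\Big)
=\Rk(\hat\Sigma^+_{\rm EM2})-\frac{(r^2+r-2)^2}{n^2}\E\Big[\frac1{\tr S^2}\Big].
\]
\end{prop}

We prove Theorem \ref{thm:prec} by comparing unbiased risk estimates pointwise. For that method, a lower bound on $n/r$ strictly larger than one cannot be avoided.

\begin{prop}\label{prop:barrier}
Let $2\le r\le n-5$. Let $\delta(W)$ be an orthogonally equivariant generalized Bayes rule with finite risk and $\delta(\lambda W)=\delta(W)/\lambda$ for $\lambda>0$. Suppose it is $S$-admissible, and that its unbiased risk estimate \citep[Theorem 2]{CW15} nowhere exceeds that of $\hat\Sigma^+_{\rm EM2}$. Then $n>3r/2$.
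\end{prop}

\subsection{Discriminant coefficients estimation}\label{sub:discr}

The two estimators proposed by \citet{CW15} are
\[
\hat\eta_{\rm TK1}=\frac{n-r-3}{n}S^+\bar X,\qquad
\hat\eta_{\rm TK2}=\hat\eta_{\rm TK1}-\frac{r+1}{n}\,\frac{SS^+\bar X}{\tr S}.
\]
In this problem the chain ends among the multiples of $S^+\bar X$.

\begin{thm}[Admissible estimators of discriminant coefficients]\label{thm:discr}
Let $1\le r\le n-5$. The estimator $aS^+\bar X$ is admissible if and only if $0\le a\le(n-r-4)/n$. At every parameter value, its risk is strictly increasing in $a$ for $a\ge(n-r-4)/n$. In particular,
\[
\hat\eta_{\rm B}=\frac{n-r-4}{n}S^+\bar X
\]
is admissible and dominates $\hat\eta_{\rm TK1}$.
\end{thm}

So no shrinkage of $\bar X$ or of the sample eigenvalues improves uniformly on $\hat\eta_{\rm B}$, however large the rank. The monotonicity also confirms the conjecture of Ch\'etelat and Wells that no $a>(n-r-2)/n$ improves on the unbiased estimator.

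Their Proposition 6 states that $\hat\eta_{\rm TK2}$ dominates $\hat\eta_{\rm TK1}$. Its proof multiplies upper bounds by a negative constant. It also uses the inequality $\bar X^t\bar X\le\tr S$, which fails for the centered matrix $S$. The statement itself is false.

\begin{prop}\label{prop:TK2}
Let $2\le r\le n-5$. For every $\Sigma$ of rank $r$, we have $\Rk(\hat\eta_{\rm TK2})-\Rk(\hat\eta_{\rm TK1})\to+\infty$ as $\|\Sigma^+\mu\|_2\to\infty$.
\end{prop}

\section{Numerical study}\label{sec:num}

The figures below are evaluations of formulas from Section \ref{sec:proofs}; no simulation is involved. The table gives the limit as $n\to\infty$ of $(n+r)^2$ times the reduction in risk from $\hat\Sigma_{\rm HF1}$. It is computed from \eqref{eq:E0} and \eqref{eq:EH}, with $\epsilon\downarrow0$.

\begin{center}
\begin{tabular}{llrrrr}
\hline
 & & $r=2$ & $r=5$ & $r=10$ & $r=50$\\
\hline
Infimum over $\Sigma$ & $\hat\Sigma_{\rm HF2}$ & 1 & 16 & 81 & 2401\\
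 & $\hat\Sigma_{\rm B}$ & 2 & 40 & 330 & 41650\\
Equal nonzero eigenvalues & $\hat\Sigma_{\rm HF2}$ & 3.5 & 41.6 & 186.3 & 4946.1\\
 & $\hat\Sigma_{\rm B}$ & 8 & 140 & 1080 & 127400\\
\hline
\end{tabular}
\end{center}

The gain grows like $r^2$ for the benchmark and like $r^3$ for the Bayes estimator. For the discriminant coefficients at $\mu=0$, the ratio of the risks of $\hat\eta_{\rm B}$ and $\hat\eta_{\rm TK1}$ is exactly $(n-r-4)^2/(n-r-3)^2$. This is $1/4$ when $n=r+5$, and is close to one when $n-r$ is large.

\section{Discussion}\label{sec:disc}

Theorem \ref{thm:discr} is complete on the range $n\ge r+5$. Theorems \ref{thm:cov} and \ref{thm:prec} have two limitations. First, they require $n/r$ to exceed a constant. We have not evaluated $c_0$, and the bound $19r+144$ is not meant to be sharp. Below these thresholds we only have the improvements in Propositions \ref{prop:cov} and \ref{prop:prec}, for which we claim no admissibility.

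Second, the competitors in these two theorems are the functions of $S$. This class contains every covariance and precision estimator considered by Ch\'etelat and Wells. The example of \citet{Stein64} suggests that $\bar X$ may allow a further gain.

We do not claim that $\hat\Sigma_{\rm B}$ is exactly minimax. The case $r\ge n$, in which the column space of $\Sigma$ is not observed, is not treated.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

Throughout, $\|\cdot\|$ is the operator norm and
\[
m=n-1,\qquad k=n-r-2,\qquad N=n+r,\qquad D=r(r+1)/2,\qquad t=\tr W.
\]

\paragraph{Reduction to full rank.}
Fix $H$ and $(I-HH^t)\mu$. In this submodel, $W$ and $Y=\sqrt nH^t\bar X\sim N_r(\xi,\Omega)$ are independent and jointly sufficient, where $\xi=\sqrt nH^t\mu$. Moreover $S=HWH^t/n$ and $\sqrt n\,\eta=H\Theta\xi$. The covariance loss equals $p-r+\tr[(H^t\hat\Sigma H\Theta-I_r)^2]$. Projecting an estimate onto the column space of $H$ does not increase the other two losses.

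If one of our estimators were dominated, it would be dominated in a submodel containing a point of strict inequality. It is therefore enough to prove all statements for the estimation of $\Omega$, $\Theta$ and $\Theta\xi$ in the $r$-dimensional model.

\paragraph{Integration by parts.}
The operators $\nabla$, $\dv$ and $\Delta$ refer to the $D$-dimensional space of symmetric matrices with inner product $\langle A,B\rangle=\tr AB$. Write $\sym A=(A+A^t)/2$. We compute divergences using the following fact:
\begin{equation}\label{eq:trace}
\text{the linear map } Z\mapsto\sym(A_1ZA_2)\text{ has trace }\tfrac12\big(\tr A_1\tr A_2+\tr A_1A_2^t\big).
\end{equation}
Suppose $B\succ0$ has density proportional to $(\det B)^{c/2}e^{-\tr(AB)/2}h(B)$. For a symmetric matrix field $F$, the divergence theorem gives
\begin{equation}\label{eq:ibp}
\E\tr(AF)=\E\big[c\tr(B^{-1}F)+2\dv F+2\langle\nabla\log h,F\rangle\big].
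\end{equation}
In each use below, the product of $F$ and the density is $C^1$ inside the cone, vanishes on its boundary, and is integrable together with its first derivatives. Hence there is no boundary term. The case $B=W$, $A=\Theta$, $c=k$, $h=1$ is the Stein--Haff identity \citep{Haff79}.

We use the following form of the method of \citet{Blyth51}.

\begin{lem}\label{lem:blyth}
Under squared error loss, consider a sequence of $\sigma$-finite priors with finite Bayes risks, marginal densities $f_i$ and posterior means $\delta_i$. Suppose that $f_i\to f>0$ and $\delta_i\to\delta$ pointwise, and that $\int f_i|\delta_i-\delta|^2\to0$. Then $\delta$ is admissible.
\end{lem}

\begin{proof}
The Bayes risk of any $\delta'$ exceeds that of $\delta_i$ by $\int f_i|\delta'-\delta_i|^2$. If $\Rk(\delta')\le\Rk(\delta)$ everywhere, then $\int f_i|\delta'-\delta_i|^2\le\int f_i|\delta-\delta_i|^2\to0$. By Fatou's lemma, $\delta'=\delta$ almost everywhere.
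\end{proof}

\subsection{Proofs of Subsection \ref{sub:cov}}

Put $y=r/n$ and $\hO=W/N$, the rule that defines $\hat\Sigma_{\rm HF1}$. Until the end of the proof of Theorem \ref{thm:cov}, $y$ is smaller than a suitable absolute constant. All constants in $O(\cdot)$ are absolute, and for matrices $O(\cdot)$ refers to the operator norm.

We use two published results. First, the ordered eigenvalues of a Wishart matrix with scalar covariance are associated: two nondecreasing functions of them have nonnegative covariance \citep{DH78}. Second, for $\nu\ge r$, all singular values of a $\nu\times r$ standard Gaussian matrix lie within $\sqrt r+x$ of $\sqrt\nu$ with probability at least $1-2e^{-x^2/2}$ \citep[Corollary 5.35]{Vershynin12}. Integrating this bound gives
\begin{equation}\label{eq:mom}
\E\|B-I\|^j=O(y^{j/2})\qquad\text{for } j=1,2,3,\quad B\sim W_r(\nu,I/N),\quad |\nu-N|\le3r .
\end{equation}

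Let $J$ be a smooth orthogonally equivariant map from positive definite to symmetric matrices. For $A\succ0$ put
\[
J_A(B)=A^{-1/2}J(A^{1/2}BA^{1/2})A^{-1/2},
\]
and let $J_A'$ be the derivative of $J_A$ at $I$. Call $J$ \emph{regular} if, for all $A\succ0$ and $B=I+Z\succ0$,
\begin{equation}\label{eq:reg}
\|J_A(B)\|\le r\|B\|,\qquad J_A'Z=O(r\|Z\|),\qquad J_A(B)=J_A(I)+J_A'Z+O(r\|Z\|^2).
\end{equation}
Write the eigenvalues of $J(\Omega)$ as $\omega_ig_i$. Put $\omega_0=1$ and $\tau_{ij}=(\omega_i-\omega_j)/(\omega_i+\omega_j)$. Summation indices run from $1$ to $r$, and formulas extend to tied eigenvalues by continuity.

\begin{lem}\label{lem:exp}
Suppose that $J$ is regular and that, uniformly in $W$,
\begin{equation}\label{eq:form}
\delta(W)=\hO+N^{-1}J(\hO)+\hO^{1/2}\,O(y^2)\,\hO^{1/2}.
\end{equation}
Then $N^2\{\Rk(\delta)-\Rk(\hO)\}=\cE+O(r^3\sqrt y)$ uniformly in $\Omega$, where
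\begin{equation}\label{eq:E}
\cE=\sum_ig_i^2+4\sum_i\omega_i\frac{\partial g_i}{\partial\omega_i}+2\sum_{i<j}\frac{g_i-g_j}{\tau_{ij}} .
\end{equation}
\end{lem}

\begin{proof}
Let $B=I+Z=\Omega^{-1/2}\hO\Omega^{-1/2}\sim W_r(m,I/N)$. The loss of $\hO$ is $\|Z\|_F^2$, and that of $\delta$ is $\|Z+N^{-1}J_\Omega(B)+O(y^2\|B\|)\|_F^2$. Expand the square, and apply $|\langle A_1,A_2\rangle|\le r\|A_1\|\|A_2\|$, \eqref{eq:mom} and \eqref{eq:reg}. This gives
\[
N^2\{\Rk(\delta)-\Rk(\hO)\}=\|J_\Omega(I)\|_F^2+2N\E\langle Z,J_\Omega(I)+J_\Omega'Z\rangle+O(r^3\sqrt y).
\]
The mean of $Z$ is $-(r+1)I/N$, and its covariance operator is $2m/N^2$ times the identity. The map $J_\Omega'$ is similar to the derivative of $J$ at $\Omega$, so its trace is $\dv J(\Omega)$. This trace is $O(r^3)$, since each of the $D$ eigenvalues of $J_\Omega'$ is $O(r)$. Hence $2N\E\langle Z,J_\Omega'Z\rangle=4\dv J(\Omega)+O(r^3y)$, and the right side equals
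\[
\sum_ig_i^2-2(r+1)\sum_ig_i+4\dv J(\Omega)+O(r^3\sqrt y).
\]
The result follows from the usual formula for the divergence of an equivariant map:
\[
\dv J=\sum_i\frac{\partial(\omega_ig_i)}{\partial\omega_i}+\sum_{i<j}\frac{\omega_ig_i-\omega_jg_j}{\omega_i-\omega_j}
=\frac{r+1}2\sum_ig_i+\sum_i\omega_i\frac{\partial g_i}{\partial\omega_i}+\sum_{i<j}\frac{g_i-g_j}{2\tau_{ij}}.\qedhere
\]
\end{proof}

The prior \eqref{eq:prior} is proportional to $e^{\ell(\Omega)}(\det\Omega)^{-(r+1)/2}d\Omega$, where
\[
\ell(\Omega)=\sum_{i<j}\log\frac{\sqrt{\omega_i\omega_j}}{\omega_i+\omega_j}+\epsilon\sum_i\log\frac{\sqrt{\omega_i}}{1+\omega_i}=\ell(\Omega^{-1}).
\]
From now on $J(\Omega)=2\Omega\nabla\ell(\Omega)\Omega$, so that
\begin{equation}\label{eq:g}
g_i=-\sum_j\tau_{ij}-\epsilon\tau_{i0}.
\end{equation}
These numbers change sign when $\Omega$ is inverted. Therefore $J_{A^{-1}}(I)=-J_A(I)$.

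\begin{lem}\label{lem:reg}
The map $J$ is regular.
\end{lem}

\begin{proof}
Since $|g_i|\le r$, we have
\begin{equation}\label{eq:order}
-rB\preceq J_A(B)\preceq rB,
\end{equation}
which gives the first bound in \eqref{eq:reg}. Let $\tr_2$ be the partial trace over the second factor of $\mathbb R^r\otimes\mathbb R^r$. It increases operator norms by a factor of at most $r$. Comparing eigenvalues shows that
\[
J(\Omega)=(r+\epsilon)\Omega-2\Omega\big\{\tr_2[(\Omega\otimes I+I\otimes\Omega)^{-1}]+\epsilon(\Omega+I)^{-1}\big\}\Omega .
\]
Put $\tilde A=A\otimes I+I\otimes A$ and define the symmetric contractions
\[
U_0=A^{1/2}(A+I)^{-1/2},\qquad U_1=(A^{1/2}\otimes I)\tilde A^{-1/2},\qquad U_2=(I\otimes A^{1/2})\tilde A^{-1/2}.
\]
Since $U_1^2+U_2^2=I$, the matrix $\tilde Z=U_1(Z\otimes I)U_1+U_2(I\otimes Z)U_2$ has $\|\tilde Z\|\le\|Z\|$. Substituting $\Omega=A^{1/2}BA^{1/2}$ gives
\[
J_A(B)=(r+\epsilon)B-2B\big\{\tr_2[U_1(I+\tilde Z)^{-1}U_1]+\epsilon U_0(I+U_0ZU_0)^{-1}U_0\big\}B .
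\]
In the Neumann series of the expression in braces, the term of degree $j$ in $Z$ has norm at most $(r+\epsilon)\|Z\|^j$. This proves the second bound in \eqref{eq:reg}, and the third for $\|Z\|\le1/2$. For $\|Z\|>1/2$, the third follows from the first two.
\end{proof}

\begin{lem}\label{lem:post}
The Bayes rule for the prior \eqref{eq:prior} satisfies \eqref{eq:form}.
\end{lem}

\begin{proof}
Fix $W$ and write $\E_*$ for the posterior expectation. Put $A=\hO^{-1}$ and $B=I+Z=\hO^{1/2}\Theta\hO^{1/2}$. The measure $(\det\Omega)^{-(r+1)/2}d\Omega$ is invariant under inversion. So the posterior density of $B$ is proportional to
\[
(\det B)^{k/2}e^{-N\tr B/2}h(B),\qquad h(B)=\exp\ell(A^{1/2}BA^{1/2}),
\]
and $2B\nabla\log h(B)B=J_A(B)$. By \eqref{eq:order}, the function $h(B)(\det B)^{r/2}$ is nondecreasing in the positive semidefinite order, and $h(B)(\det B)^{-r/2}$ is nonincreasing. Their averages over orthogonal conjugation are therefore monotone in each eigenvalue.

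Thus the posterior law of the eigenvalues is that under $W_r(m-r,I/N)$, reweighted by a nondecreasing function. By association, $\E_*(1-\lambda_{\min}(B))_+^2$ is at most its value under that Wishart law. In the same way, $\E_*(\lambda_{\max}(B)-1)_+^2$ is at most its value under $W_r(m+r,I/N)$. Now \eqref{eq:mom} gives $\E_*\|Z\|^2=O(y)$.

Apply \eqref{eq:ibp} to $F=BKB$, for an arbitrary constant symmetric $K$. Here $\dv F=(r+1)\tr KB$ and $k+2(r+1)=N$, so
\begin{equation}\label{eq:B2}
\E_*[B^2-B]=N^{-1}\E_*J_A(B).
\end{equation}
The right side is $O(y)$. Since $Z=B^2-B-Z^2$, we obtain $\E_*Z=O(y)$.

Write the Bayes rule as $\hO^{1/2}(I+\Gamma)\hO^{1/2}$. Its defining equation is $\E_*[B(I+\Gamma)B]=\E_*B$. By \eqref{eq:B2} and Lemma \ref{lem:reg},
\[
\E_*[B\Gamma B]=-N^{-1}\E_*J_A(B)=-N^{-1}J_A(I)+O(y^2).
\]
The left side is $\Gamma+(\E_*Z)\Gamma+\Gamma\E_*Z+\E_*[Z\Gamma Z]=\Gamma+O(y\|\Gamma\|)$. For small $y$ this gives first $\Gamma=O(y)$, and then $\Gamma=N^{-1}J_{\hO}(I)+O(y^2)$. This is \eqref{eq:form}.
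\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cov}]
(i) The prior density of the eigenvalues is proportional to
\[
\prod_{i<j}|\tau_{ij}|\;\prod_i\omega_i^{\epsilon/2-1}(1+\omega_i)^{-\epsilon},
\]
which is integrable. The Bayes risk is finite because $\hO$ has constant risk. The loss is strictly convex and the Wishart laws are equivalent, so the Bayes rule is essentially unique and hence $S$-admissible.

(ii) We evaluate \eqref{eq:E} for \eqref{eq:g}. Put $v_i=\sum_j\tau_{ij}$ and $w_{ij}=1-\tau_{ij}^2$. For $i\ne j$ and $0\le l\le r$,
\[
\omega_i\frac{\partial\tau_{ij}}{\partial\omega_i}=\frac{w_{ij}}2,\qquad \tau_{il}-\tau_{jl}=\tau_{ij}(1-\tau_{il}\tau_{jl}).
\]
The second identity gives $2\sum_{i<j}(v_i-v_j)/\tau_{ij}=r^2(r-1)-\sum_iv_i^2+\sum_{i\ne j}\tau_{ij}^2$. So the value $\cE_0$ of $\cE$ at $\epsilon=0$ satisfies
\[
-\cE_0=r(r^2-1)-2\sum_iv_i^2+2\sum_{i<j}w_{ij}.
\]
For distinct $i,j,l$, clearing denominators shows that
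\[
\tau_{ij}\tau_{il}+\tau_{ji}\tau_{jl}+\tau_{li}\tau_{lj}=1-w_{ijl},\qquad
w_{ijl}=\frac{8\omega_i\omega_j\omega_l}{(\omega_i+\omega_j)(\omega_j+\omega_l)(\omega_l+\omega_i)} .
\]
Hence $\sum_iv_i^2=r(r^2-1)/3-2\sum_{i<j}w_{ij}-2\sum_{i<j<l}w_{ijl}$, and
\begin{equation}\label{eq:E0}
-\cE_0=\frac{r(r^2-1)}3+6\sum_{i<j}w_{ij}+4\sum_{i<j<l}w_{ijl}.
\end{equation}
Since $\sum_iv_i\tau_{i0}=\sum_{i<j}\tau_{ij}^2(1-\tau_{i0}\tau_{j0})$, the terms involving $\epsilon$ contribute
\begin{equation}\label{eq:Eeps}
\cE-\cE_0=\epsilon^2\sum_i\tau_{i0}^2-2\epsilon\sum_i(1-\tau_{i0}^2)-2\epsilon\sum_{i<j}w_{ij}(1-\tau_{i0}\tau_{j0})\le\epsilon^2r .
\end{equation}

The rule defining $\hat\Sigma_{\rm HF2}$ also has the form \eqref{eq:form}, with $J^{\rm H}(\Omega)=(r-1)I/\tr\Omega^{-1}$. This map is regular, because $J^{\rm H}_A(B)=(r-1)P/\tr(PB^{-1})$, where $P=A^{-1}/\tr A^{-1}$ is positive definite with trace one. Its coefficients are $g_i=(r-1)\rho_i$, with $\rho_i=\omega_i^{-1}/\sum_j\omega_j^{-1}$. We have $\omega_i\,\partial\rho_i/\partial\omega_i=-\rho_i(1-\rho_i)$ and $(\rho_i-\rho_j)/\tau_{ij}=-(\rho_i+\rho_j)$. With $\sigma=1-\sum_i\rho_i^2\in[0,1]$, the value $\cE_{\rm H}$ of \eqref{eq:E} is therefore given by
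\begin{equation}\label{eq:EH}
-\cE_{\rm H}=(r-1)^2+(r-1)(r+3)\sigma .
\end{equation}
Also $w_{ij}=4\rho_i\rho_j/(\rho_i+\rho_j)^2\ge4\rho_i\rho_j$, so $\sum_{i<j}w_{ij}\ge2\sigma$. It follows that
\[
\cE_{\rm H}-\cE\ \ge\ \frac{r(r^2-1)}3-\frac r4-(r-1)^2+\{12-(r-1)(r+3)\}\sigma .
\]
For $r=2$ this is at least $1/2$. For $r\ge3$ it is at least $(r^2-1)(r-6)/3+12-r/4$. The last expression equals $13/4$, $1$, $11/4$ and $21/2$ for $r=3,4,5,6$, and exceeds $r^3/25$ for $r\ge7$. Thus $\cE_{\rm H}-\cE\ge r^3/64$ in all cases. By Lemmas \ref{lem:exp}--\ref{lem:post},
\[
N^2\{\Rk(\hat\Sigma_{\rm HF2})-\Rk(\hat\Sigma_{\rm B})\}\ge r^3/64-O(r^3\sqrt y),
\]
which is at least $r^3/100$ when $c_0$ is large enough.

(iii) The lower bound follows from the same lemmas, \eqref{eq:E0} and \eqref{eq:Eeps}. For the upper bound, write $W=TT^t$ with $T$ lower triangular. The rules $T\diag(d)T^t$, $d\in\mathbb R^r$, have constant risk, and the best of them is minimax \citep{Selliah64,OS77}. By Bartlett's decomposition, their risk is $d^tKd-2b^td+r$, where
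\[
b_i=N-2i,\qquad K_{ii}=b_i(b_i+2),\qquad K_{ij}=b_{\max(i,j)}\quad(i\ne j).
\]
The rule $\hO$ corresponds to $d=\mathbf 1/N$. Hence $\sup\mathcal G=N^2z^tK^{-1}z$, with $z=b-K\mathbf 1/N$. Now $K=N^2(I+O(y))$ and
\[
z_i=\frac{b_i(2i-r-1)+(r-i)(r-i+1)}N=2i-r-1+O(ry).
\]
Since $\sum_i(2i-r-1)^2=r(r^2-1)/3$, we obtain $\sup\mathcal G=r(r^2-1)/3+O(r^3y)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cov}]
Put $P=W/t$, $G=W^2/t$ and $e_j=\E\tr(\Theta WP^j)$. Then $e_0=rm$ and $e_1\ge e_2$. Apply the Stein--Haff identity and \eqref{eq:trace} to the fields $G$, $\sym(W\Theta G)$ and $G\Theta G$:
\begin{gather*}
e_1=N-2\E\tr P^2\le N-2/r,\\
\E\tr(\Theta W\Theta G)=e_0+(N+1)e_1-2e_2,\qquad
\E\tr(\Theta G\Theta G)=2e_1+(N+2)e_2-4e_3 .
\end{gather*}
For $0\le x\le1$ we have $N-\{2+(N+2)x-4x^2\}=(1-x)(N-2-4x)\ge0$. Hence $\E\tr(\Theta G\Theta G)\le Ne_1\le N^2$.

Let $\delta$ be the rule defining $\hat\Sigma_{\rm HF2}$. Since $\delta\succeq W/N$,
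\[
N\E\tr[\Theta(\delta-\Omega)\Theta G]\ge e_0+e_1-2e_2\ge e_0-e_1\ge(r-1)(m-1-2/r)\ge N^2u .
\]
Expanding the loss gives $\Rk(\delta-uG/N)-\Rk(\delta)\le-2u^2+u^2$.
\end{proof}

\subsection{Proofs of Subsection \ref{sub:prec}}

The rule defining $\hat\Sigma^+_{\rm EM2}$ is $\delta_{\rm E}=(k-2)W^{-1}+2(r-1)I/t$. Put $B=C^{-1}\sim W_r(\alpha,I)$ and
\[
q=\tr(CWCW),\qquad \varphi(W)=\E_C[q^{-s}],\qquad
\cL=\Delta+\big\langle W^{-1}-(r-1)I/t,\nabla\big\rangle ,
\]
where $\cL$ acts in the variable $W$. Since $\nabla q=2CWC$, the rule defining \eqref{eq:precB} is $\delta_{\rm B}=\delta_{\rm E}-4\nabla\log\varphi$.

We have $q\ge\|B\|^{-2}\|W\|_F^2$ and $\|\nabla q\|_F\le2\|C\|\sqrt q$, and the Hessian of $q$ has norm at most $2\|C\|^2$. Under the hypothesis of Theorem \ref{thm:prec}, $\alpha>r+3$, so $\E[\|C\|^2\|B\|^{2s+2}]<\infty$. We may therefore differentiate twice under the expectation. Thus $\varphi$ is positive and $C^2$ on the nonzero symmetric matrices, and homogeneous of degree $-2s=-(D-1)/2$.

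\begin{lem}\label{lem:super}
If $r\ge2$ and $n\ge19r+144$, then $\cL\varphi(W)<0$ for all $W\succ0$.
\end{lem}

\begin{proof}
Fix $W$ and put $\kappa=4(s+1)=D+3$. Let $\E_*$ be the expectation over $B$ after reweighting its law by $q^{-s-1}$. Define
\[
P=W/t,\qquad K=C^{1/2}WC^{1/2},\qquad Q=CWCWC/q=C^{1/2}K^2C^{1/2}/\tr K^2,
\]
and
\[
a_1=\E_*\tr Q,\qquad a_2=\E_*\tr CQ,\qquad a_3=\E_*\tr C^2P,\qquad x^2=\E_*(\tr C)^2 .
\]
We have $\tr BQ=1$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
(\tr Q)^2\le\tr CQ,\qquad \|CWC\|_F^2\le q\tr CQ,\qquad (\tr CWC)^2\le q\tr C\tr Q .
\end{equation}
By \eqref{eq:trace},
\[
\cL q=(\tr C)^2+\tr C^2+2\tr(W^{-1}CWC)-2(r-1)\tr C^2P .
\]
Diagonalizing $W$ shows that $\tr(W^{-1}CWC)\ge\tr C^2\ge(\tr C)^2/r$. Therefore
\begin{equation}\label{eq:Lphi}
\frac{\cL\varphi}{s\E_C[q^{-s-1}]}=\E_*\Big[\kappa\frac{\|CWC\|_F^2}q-\cL q\Big]
\le\kappa a_2+2(r-1)a_3-\frac{r+3}r\,x^2 .
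\end{equation}

We bound $a_2$ and $a_3$ by integrating by parts in $B$. Since $\nabla_B\log q=-2Q$, identity \eqref{eq:ibp} reads
\begin{equation}\label{eq:loop}
\E_*\tr F=\E_*\big[(\alpha-r-1)\tr CF+2\dv F+\kappa\tr QF\big].
\end{equation}
The choices $F=I$ and $F=B$ give
\begin{equation}\label{eq:first}
r=(\alpha-r-1)\E_*\tr C+\kappa a_1,\qquad \E_*\tr B=r\alpha+\kappa .
\end{equation}

Next take $F=Q$. By \eqref{eq:trace} and \eqref{eq:cs},
\begin{align*}
2\dv Q&=-2\tr C\tr Q-2\tr CQ-\frac{(\tr CWC)^2+\|CWC\|_F^2}q+4\|Q\|_F^2\\
&\ge-3\tr C\tr Q-3\tr CQ .
\end{align*}
Also $\E_*\tr Q^2\ge a_1^2/r$ and $a_1^2\le\E_*(\tr Q)^2\le a_2$. So \eqref{eq:loop} and \eqref{eq:first} yield
\[
(\alpha-r-4)a_2\le a_1\Big(1-\frac{\kappa a_1}r\Big)+3x\sqrt{a_2}\le\frac{\alpha+2r-1}r\,x\sqrt{a_2}.
\]
Thus $\sqrt{a_2}\le\Lambda x/r$, where $\Lambda=(\alpha+2r-1)/(\alpha-r-4)$.

Finally take $F=\sym(CP)$. Then $2\dv F=-\tr C\tr CP-\tr C^2P$ and $\tr QF=\tr(CK^3)/(qt)\ge0$. Since $(\tr CP)^2\le\tr C^2P$, identity \eqref{eq:loop} gives
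\[
(\alpha-r-2)a_3\le(1+x)\sqrt{a_3}.
\]
By \eqref{eq:first}, Jensen's inequality and $\kappa\le r(r+1)$, we have $x\ge r^2/\E_*\tr B\ge r/(\alpha+r+1)$. Hence
\[
\sqrt{a_3}\le\frac{\alpha+2r+1}{\alpha-r-2}\,\frac xr\le\frac{\Lambda x}r .
\]

The right side of \eqref{eq:Lphi} is now at most
\[
\frac{x^2}{2r^2}\big\{(r^2+5r+2)\Lambda^2-2r(r+3)\big\}.
\]
The hypothesis on $n$ means that $\alpha\ge17r/2+70$, so $\Lambda\le(7r+46)/(5r+44)$. It remains to note that
\[
2r(r+3)(5r+44)^2-(r^2+5r+2)(7r+46)^2=r^4+141r^3+1078r^2-252r-4232 .
\]
This polynomial equals $720$ at $r=2$ and is increasing for $r\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prec}]
\emph{Dominance.} Apply the Stein--Haff identity to $G=-4\nabla\log\varphi$, which is homogeneous of degree $-1$. By Lemma \ref{lem:super},
\[
\Rk(\delta_{\rm B})-\Rk(\delta_{\rm E})=\E\big[\|G\|_F^2+2\langle G,\delta_{\rm E}-kW^{-1}\rangle-4\dv G\big]=16\E\frac{\cL\varphi}{\varphi}<0 .
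\]
This is the analogue of the superharmonicity criterion of \citet{Stein81}.

\emph{Bayes representation.} Suppose that $M(W)=\int e^{-\tr(\Theta W)/2}\nu(d\Theta)$ is finite, for a positive measure $\nu$ on the positive definite matrices. Under the prior $(\det\Theta)^{-m/2}\nu(d\Theta)$, suitably scaled, the marginal density is $(\det W)^{k/2}M$. The posterior mean is $-2\nabla\log M$, and its posterior expected loss is $4\Delta\log M$. For $0\le\gamma\le1/(2r)$, take
\[
M_\gamma(W)=t^{-(r-1)+\gamma}\,(1+t)^{-2\gamma}\,(\det W)^{-r/2+\gamma^2}\,\big\{(\det W)^{-\alpha/2}\varphi(W)\big\}^2 .
\]
The first two factors are Laplace transforms of positive measures on the ray $\{\lambda I:\lambda\ge0\}$. The third is a multivariate gamma integral, because $r/2-\gamma^2>(r-1)/2$. The substitution $B=W^{1/2}\Theta W^{1/2}$ shows that the factor in braces is proportional to
\[
\int_{\Theta\succ0}e^{-\tr(\Theta W)/2}(\det\Theta)^{(\alpha-r-1)/2}(\tr\Theta^{-2})^{-s}\,d\Theta .
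\]
So $M_\gamma$ is the transform of a convolution of positive measures, and this convolution is carried by the positive definite matrices. (The last measure is used twice so that the dominance condition is linear in $\varphi$.) Since $r+2\alpha=k-2$, the marginal density and the posterior mean are
\[
f_\gamma=(\det W)^{1+\gamma^2}\,t^{-(r-1)+\gamma}(1+t)^{-2\gamma}\varphi^2,\qquad
\delta_\gamma=\delta_{\rm B}-2\gamma^2W^{-1}-2\gamma\,\frac{1-t}{t(1+t)}\,I .
\]
Taking $\gamma=0$ shows that $\delta_{\rm B}$ is generalized Bayes.

\emph{Admissibility.} Let $\gamma>0$, and let $c$ denote constants that depend only on $n$ and $r$. Write $W=tP$ with $\tr P=1$, so that $dW$ is proportional to $t^{D-1}dt\,dP$. We have
\[
\int_0^\infty t^{-1+\gamma+r\gamma^2}(1+t)^{-2\gamma}dt\le\frac c\gamma,\qquad
\int(\det P)^{1+\gamma^2}\|P^{-1}\|_F^2\,dP\le\frac c{\gamma^2}.
\]
For the second bound, pass to eigenvalues: the Jacobian is bounded and the integrand is at most $r\lambda_{\min}(P)^{-1+\gamma^2}$. Since $\varphi^2\le ct^{1-D}$, these bounds give
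\[
\int f_\gamma\,t^{-2}\,dW\le c/\gamma,\qquad \int f_\gamma\|W^{-1}\|_F^2\,dW\le c/\gamma^3 .
\]
The Bayes risk is finite, because $\Delta\log M_\gamma\le c\|W^{-1}\|_F^2$. Moreover,
\[
\int f_\gamma\|\delta_\gamma-\delta_{\rm B}\|_F^2\,dW\le c(\gamma^4\gamma^{-3}+\gamma^2\gamma^{-1})\longrightarrow0\qquad(\gamma\downarrow0).
\]
Lemma \ref{lem:blyth} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:prec}]
Let $G=W/\|W\|_F^2$, so that $\dv G=(D-2)\|W\|_F^{-2}$. The Stein--Haff identity gives $\E\langle\Theta,G\rangle=(rm-4)\E\|W\|_F^{-2}$. If $\delta$ has finite risk and $\tr(W\delta)$ equals a constant $\beta$, it follows that
\begin{equation}\label{eq:degree}
\Rk\big(\delta+(rm-4-\beta)G\big)=\Rk(\delta)-(rm-4-\beta)^2\E\|W\|_F^{-2}.
\end{equation}
For $\delta_{\rm E}$ we have $\beta=rk-2$, and so $rm-4-\beta=r^2+r-2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:barrier}]
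Write $\delta=-2\nabla\log M$ as above. Since $\log M$ is convex, $\dv\delta\le0$. By homogeneity of $\delta$, the difference $\log M(\lambda W)-\log M(W)$ does not depend on $W$. Differentiating at $\lambda=1$ shows that $\tr(W\delta)$ is constant. By \eqref{eq:degree} and $S$-admissibility, the constant is $rm-4$. Equivariance then forces $\delta(I)=(m-4/r)I$.

Up to terms common to all rules, the unbiased risk estimate is $\|\delta-kW^{-1}\|_F^2-4\dv\delta$. At $W=I$ it is at least $r(r+1-4/r)^2$ for $\delta$, and it equals $2(k-2)r(r+1)+8-4/r$ for $\delta_{\rm E}$. Therefore
\[
2(n-r-4)\ge r+1-\frac{8(r+2)}{r(r+1)}\ge r-\frac{13}3,
\]
which implies $n>3r/2$.
\end{proof}

\subsection{Proofs of Subsection \ref{sub:discr}}

In the reduced model we estimate $\theta=\Theta\xi$. The estimator $(b/n)S^+\bar X$ corresponds to $bW^{-1}Y$, and all risks are multiplied by $n$. Put $j=k-2=n-r-4\ge1$.

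\begin{proof}[Proof of Theorem \ref{thm:discr}]
The inverse Wishart moments \citep{Haff79} are
\[
\E W^{-1}=\frac\Theta k,\qquad \E W^{-2}=\frac{k\Theta^2+(\tr\Theta)\Theta}{(k+1)k(k-2)}\succeq\frac{\Theta^2}{kj}.
\]
Hence $\rho=\E\|W^{-1}Y\|_2^2=\tr[(\Omega+\xi\xi^t)\E W^{-2}]>\|\theta\|_2^2/(kj)$. The risk of $bW^{-1}Y$ is
\[
\rho b^2-2b\|\theta\|_2^2/k+\|\theta\|_2^2,
\]
and its minimizer lies in $[0,j)$. This proves the monotonicity, and inadmissibility for $b\notin[0,j]$. The estimator with $b=0$ is admissible, since it is the only one with zero risk at $\xi=0$.

Now let $0<b<j$. Put $V=W+YY^t$ and $u=Y^tV^{-1}Y\in[0,1)$. Then $\det W=(1-u)\det V$ and $W^{-1}Y=V^{-1}Y/(1-u)$. The density of $(Y,V)$ has the form
\[
c(\theta,\Theta)\,(\det W)^{k/2}\exp\{\theta^tY-\tr(\Theta V)/2\}.
\]
We adapt the priors that \citet{KS65} introduced for testing problems. Give $Z\in\mathbb R^{r\times j}$ Lebesgue measure, and independently let $\zeta\sim N_j(0,I)$ and $\beta\sim\text{Beta}(b/2,(j-b)/2)$. Let $\nu_b$ be the resulting measure for
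\[
\Theta=I+ZZ^t,\qquad \theta=\sqrt\beta\,Z\zeta,
\]
multiplied by $(2\pi)^{-rj/2}$. Take $\nu_b/c(\theta,\Theta)$ as the prior. Integrating over $\zeta$ and then over $Z$ gives
\begin{align*}
M_b(Y,V)=\int e^{\theta^tY-\tr(\Theta V)/2}\,d\nu_b
&=e^{-\tr V/2}\E\big[\det(V-\beta YY^t)^{-j/2}\big]\\
&=e^{-\tr V/2}(\det V)^{-j/2}(1-u)^{-b/2}.
\end{align*}
The last step uses $\E(1-\beta u)^{-j/2}=(1-u)^{-b/2}$. This follows from the binomial series and the beta moments $\E\beta^i=(b/2)_i/(j/2)_i$, written with rising factorials.

The marginal density is therefore $f_b=e^{-\tr V/2}(\det V)(1-u)^{(k-b)/2}$. The posterior mean of $\theta$ is $\nabla_Y\log M_b=bW^{-1}Y$, and its posterior expected loss is
\[
\Delta_Y\log M_b=\frac{b\tr V^{-1}}{1-u}+2b\|W^{-1}Y\|_2^2 .
\]
Put $h=(1-u)^{-2}\tr V^{-1}$. Then $\|W^{-1}Y\|_2^2\le h$, and the posterior expected loss is at most $3bh$. The substitution $Y=V^{1/2}z$ gives
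\[
\int f_bh=\int_{V\succ0}e^{-\tr V/2}(\det V)^{3/2}\tr V^{-1}\,dV\int_{\|z\|_2<1}(1-\|z\|_2^2)^{(j-b)/2-1}dz\le\frac c{j-b},
\]
where $c$ depends only on $n$ and $r$. So $bW^{-1}Y$ is the unique Bayes estimator and has finite Bayes risk. It is therefore admissible. At the endpoint,
\[
\int f_b\,\|jW^{-1}Y-bW^{-1}Y\|_2^2\le c\,(j-b)\longrightarrow0\qquad(b\uparrow j),
\]
and Lemma \ref{lem:blyth} shows that $jW^{-1}Y$ is admissible. By sufficiency and convexity of the loss, admissibility among functions of $(Y,V)$ implies admissibility among all estimators.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:TK2}]
The two estimators correspond to $A_1Y$ and $A_2Y$, where $A_1=(k-1)W^{-1}$ and $A_2=A_1-(r+1)I/t$. Write $\xi=\lambda v$ with $\|v\|_2=1$. By independence,
\[
\Rk(A_iY)=\lambda^2\E\|(A_i-\Theta)v\|_2^2+\E\tr(A_i^2\Omega),
\]
and the last term is finite and does not depend on $\xi$. The Stein--Haff identity with $F=vv^t/t$ gives $\E[v^t\Theta v/t]=\E[k\,v^tW^{-1}v/t-2/t^2]$. So the coefficient of $\lambda^2$ in $\Rk(A_2Y)-\Rk(A_1Y)$ is
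\[
(r+1)\E\Big[\frac{r+1}{t^2}-\frac{2v^t(A_1-\Theta)v}t\Big]
=(r+1)\E\Big[\frac{r-3}{t^2}+\frac{2v^tW^{-1}v}t\Big].
\]
Since $v^tW^{-1}v\ge1/t$, this is at least $(r^2-1)\E t^{-2}>0$, uniformly in $v$.
\end{proof}

\end{document}
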